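# Spline-backfitted kernel smoothing under feedback and persistence: a sharp threshold for oracle efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced spline-backfitted kernel smoother is proposed for one component of a partially linear additive model with martingale difference errors of bounded conditional variance. Stationarity and mixing are replaced by an overlap condition: given the other current predictors and all predictors at least $k$ steps old, the predictor of interest has a density bounded above and below. The lag $k$ is known, the density is not.

Suppose the component of interest has a Lipschitz derivative, a fixed number of other components have Hölder exponent $s\le 2$, and $k\asymp n^\gamma$ with $\gamma<4/5$. Suppose there are $n^\nu$ linear predictors, $\nu<1$, of polynomial size and with bounded coefficients. Put $\tau=\max\{\nu,1/(2s+1)\}$. The oracle smoother can be matched to order $o_p(n^{-2/5})$, uniformly over the model, if and only if $\gamma+2\tau<1$. For $\gamma<3(1-\tau)/4$ the pointwise minimax rate is found up to logarithms. The estimator is also oracally efficient in the stationary setting of Ma and Yang (2011), whereas their estimator can lose this property after one data-dependent change of design.

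*Keywords:* Adaptive design; B spline; Martingale; Minimax rate; Nadaraya–Watson estimator; Oracle efficiency

## 1. Introduction

Additive structure allows a multivariate regression to be estimated at univariate rates. We consider the partially linear additive model (PLAM)

$$Y_i=m(\mathbf X_i,\mathbf T_i)+e_i,\qquad m(\mathbf x,\mathbf t)=c_{00}+\sum_{l=1}^{d_1}c_{0l}t_l+\sum_{\alpha=1}^{d_2}m_\alpha(x_\alpha),\qquad 1\le i\le n, \tag{1}$$

where $\mathbf X_i\in[0,1]^{d_2}$ and the $e_i$ are martingale differences. The target is $m_1$, normalized by $\int_0^1m_1=0$. The other predictors are collected in $\mathbf Z_i=(X_{i2},\dots,X_{id_2},\mathbf T_i)$.

An oracle who knew the rest of $m$ would smooth the responses $Y_{i1}=m_1(X_{i1})+e_i$. An estimator within $o_p(n^{-2/5})$ of this smoother is called oracally efficient. Extending Wang and Yang (2007), Theorem 1 of Ma and Yang (2011) proves this property, uniformly on $[0,1]$, for the spline-backfitted kernel (SBK) estimator. It assumes stationarity, geometric mixing, fixed dimensions, Lipschitz derivatives for all components, and a nondegenerate joint law of all predictors.

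For independent data, oracle theory goes back to Mammen et al. (1999) and Horowitz et al. (2006); see Jirak et al. (2026) for a recent treatment. Wahl (2014) and Gregory et al. (2021) allow rough or numerous nuisance components. In particular, Wahl obtains the $L^2$ rate $n^{-2/5}$ when the nuisance smoothness exceeds $2/5$. Nonstationary additive models have been studied under local stationarity and mixing by Vogt (2012), and under pairwise recurrence by Schienle (2008). Delattre and Gaïffas (2011) dispense with ergodicity, but have no nuisance components.

Feedback from past responses to future predictors has mostly been studied for finite-dimensional targets. Deshpande et al. (2018) and Khamaru et al. (2025) debias linear regression by predictable weights. Lin et al. (2025) treat partially linear models with known or consistently estimated assignment probabilities. Lin et al. (2023) take the nuisance regressors to be i.i.d., and Shen et al. (2026) impose a stability condition. Mikusheva and Sølvsten (2023) describe and correct the bias caused by linear feedback with many regressors.

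Let $\mathcal G_i=\sigma\{(\mathbf X_j,\mathbf T_j),1\le j\le i\}$, trivial for $i\le0$. We assume that the conditional density of $X_{i1}$ satisfies

$$0<c_f\le f_i(x_1\mid \mathbf Z_i,\mathcal G_{i-k})\le C_f<\infty,\qquad x_1\in[0,1]. \tag{2}$$

The densities are unknown and need not converge. The nuisance predictors may be discrete, collinear, trending or determined by past responses. The lag $k$ measures persistence and may be a power of $n$.

Under (2) the SBK estimator can fail, and we repair it by adding a signed sum of residuals. Let $m_1'$ be Lipschitz and let the other components have Hölder exponent $s\le2$. On the scale of powers of $n$, with $k$ of smaller order than $n^{4/5}$, we show that oracle efficiency is possible uniformly over the model exactly when

$$k\,\{d_1+n^{1/(2s+1)}\}^2\ll n .$$

Several ingredients are borrowed. Correction by weighted residuals follows Athey et al. (2018) and, with predictable weights, Deshpande et al. (2018). The sign rule is in the spirit of Blackwell (1956). Its analysis uses the potential of Pinelis (1994), the determinant bound of Lai and Wei (1982), and Gaussian mixtures as in Abbasi-Yadkori et al. (2011). The lower bound perturbs design and regression by common random signs, as in Robins et al. (2009) and Kennedy et al. (2024), and uses an adaptive design to hide the perturbation; compare Khamaru et al. (2025).

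Section 2 defines the estimator and bounds its distance from the oracle. Section 3 gives the threshold and the minimax rate, and Section 4 gives examples. Assumptions (B1)–(B5) and all proofs are in Appendix A.

## 2. The balanced SBK estimator

We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^T\mathbf A\mathbf v$, and $a\wedge b=\min(a,b)$. Select integers $M$ and $p\le N\le n$, with $N$ a power of two.

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_M)^T$ be an $L^2[0,1]$-orthonormal basis of the linear splines with knots $j/M$ and integral zero. For the other components we use the hat functions

$$\Lambda_{jl}(x)=(1-|2^{j+1}x-2l-1|)_+,\qquad 0\le l<2^j<N .$$

Let $\mathbf B(\mathbf z)$ be $(\log n)^{-2}$ times the vector with the following entries:

- $1,t_1,\dots,t_{d_1}$ and $x_2,\dots,x_{d_2}$;
- $\Lambda_{jl}(x_\alpha)$ for $2^j<p$ and $\alpha\ge2$;
- $(p/n)^{1/2}\Lambda_{jl}(x_\alpha)$ for $p\le 2^j<N$ and $\alpha\ge2$.

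Put $\mathbf B_i=\mathbf B(\mathbf Z_i)$, $\mathbf b_i=(\boldsymbol\phi(X_{i1})^T,\mathbf B_i^T)^T$ and $\bar{\mathbf b}_i=(\mathbf 0^T,\mathbf B_i^T)^T$. Thus $\bar{\mathbf b}_i$ is the integral of $\mathbf b_i$ over its first argument. With $\mathbf V_i=\mathbf I+\sum_{j\le i}\mathbf b_j\mathbf b_j^T$, the pilot estimator, pseudo-responses and residuals are

$$\hat{\boldsymbol\theta}=\mathbf V_n^{-1}\sum_{i=1}^n\mathbf b_iY_i,\qquad \hat Y_{i1}=Y_i-\hat{\boldsymbol\theta}^T\bar{\mathbf b}_i,\qquad \hat e_i=Y_i-\hat{\boldsymbol\theta}^T\mathbf b_i .$$

Divide the sample into blocks $I_r=\{i\le n:(r-1)k<i\le rk\}$, $1\le r\le\bar r=\lceil n/k\rceil$. Define

$$\mathbf U_r=\mathbf I+\sum_{1\le i\le rk\wedge n}\mathbf B_i\mathbf B_i^T,\qquad \mathbf A_r=\operatorname{diag}(n^{-1}\mathbf I_M,\mathbf U_r^{-1}),\qquad r\ge-1 .$$

For $i\in I_r$ let $\ell_i=\mathbf B_i^T\mathbf U_{r-2}^{-1}\mathbf B_i$ and $\omega_i=1\{\ell_i\le1/k\}$. The factor $\omega_i$ discards observations of high leverage.

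Given a weight function $\kappa$ on $[0,1]$, write $\kappa_i=\kappa(X_{i1})$. Starting from $\mathbf D_{-1}=\mathbf D_0=\mathbf 0$, compute

$$\delta_i=-\sqrt{\log n}\;\operatorname{sign}(\mathbf b_i^T\mathbf A_{r-2}\mathbf D_{r-2})\quad(i\in I_r),\qquad \mathbf D_r=\mathbf D_{r-2}+\sum_{i\in I_r}\omega_i(\kappa_i\bar{\mathbf b}_i+\delta_i\mathbf b_i), \tag{3}$$

and set

$$\hat S(\kappa)=\sum_{i=1}^n\omega_i(\kappa_i\hat Y_{i1}+\delta_i\hat e_i). \tag{4}$$

The pilot error enters (4) only through $\mathbf D_{\bar r-1}+\mathbf D_{\bar r}$, which the signs steer towards zero. The signs use no future predictors, so the added noise is a martingale.

Let $K_h(v)=K(v/h)/h$. Take $\mathbf u(v)=1$ for Nadaraya–Watson smoothing and $\mathbf u(v)=(1,(v-x)/h)^T$ for local linear smoothing. Write $K_i=K_h(X_{i1}-x)$ and $\mathbf u_i=\mathbf u(X_{i1})$. The oracle smoother $\tilde m_1(x)$ and the balanced SBK estimator $\hat m_1(x)$ are the first entries of

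$$\tilde{\mathbf a}=\Big(\sum_iK_i\mathbf u_i\mathbf u_i^T\Big)^{-1}\sum_iK_i\mathbf u_iY_{i1},\qquad \hat{\mathbf a}=\Big(\sum_i\omega_iK_i\mathbf u_i\mathbf u_i^T\Big)^{-1}\hat S\{K_h(\cdot-x)\mathbf u(\cdot)\}. \tag{5}$$

Here $\hat S$ acts entrywise, and the inverse of a singular matrix is read as zero. We use (5) for $\hat m_1$ when $n^2x$ is an integer, and otherwise put $\hat m_1(x)=\hat m_1(\lfloor n^2x\rfloor/n^2)$.

The effective dimension of the fit and the error bound are

$$q=d_1+M+nM^{-4}+p+(n/p)\max(p^{1-2s},N^{1-2s}),$$

$$R_n=(n^{-1/2}+M^{-2}+N^{-s})\log n+\frac qn\Big(\frac kh\Big)^{1/2}\log^4n .$$

Assumption (B4) below requires either (2) or the stationary design conditions of Ma and Yang (2011). Assumption (B5) restricts the tuning parameters; in particular $kh^3\le1$ and $kMq\log n=o(n)$.

**Theorem 1.** *Under Assumptions* (B1)–(B5), *for both smoothers in* (5),

$$\sup_{x\in[0,1]}|\hat m_1(x)-\tilde m_1(x)|=O_p(R_n),$$

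*uniformly over all models satisfying the assumptions with the same constants.*

When $R_n=o\{(nh)^{-1/2}\}$, any limit law of the oracle at scale $(nh)^{-1/2}$ therefore carries over to $\hat m_1$. In the stationary case one usually estimates $m_1^\circ=m_1-Em_1(X_{11})$, whose oracle smoother is $\tilde m_1^\circ=\tilde m_1-Em_1(X_{11})$.

**Corollary 1.** *Suppose that* (A1)–(A5) *and* (A7) *of Ma and Yang* (2011) *hold, with $K$ Lipschitz on $\mathbb R$. Take $k=\lceil\log^2n\rceil$ and $M\asymp p\asymp N\asymp n^{1/4}$, and let $\hat m_1^\circ=\hat m_1-n^{-1}\hat S(1)$. Then*

$$\sup_{x\in[0,1]}|\hat m_1^\circ(x)-\tilde m_1^\circ(x)|=O_p(n^{-1/2}\log n).$$

*In particular, the Nadaraya–Watson version has the normal limit stated in their Theorem* 1.

## 3. Limits of oracle efficiency

Fix $0<s\le2$, $0\le\gamma<4/5$, $0\le\nu<1$ and $d_2\ge2$. Fix also $L\ge2$ and $0<c_f<1<C_f$. Let $\mathcal P_n$ consist of all models satisfying (B1)–(B3) and (2) with

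$$k=\lceil n^\gamma\rceil,\qquad d_1=\lceil n^\nu\rceil,\qquad\text{and put}\quad\tau=\max\{\nu,1/(2s+1)\}.$$

**Theorem 2.** *Let $\tilde m_1$ be the Nadaraya–Watson oracle, with kernel as in* (B5) *and $h\asymp n^{-1/5}$.*

(i) *If $\gamma+2\tau<1$, the balanced SBK estimator with $M\asymp p\asymp(n/k)^{1/2}\log^{-5}n$ and $N\asymp n$ satisfies $\sup_x|\hat m_1(x)-\tilde m_1(x)|=o_p(n^{-2/5})$ uniformly over $\mathcal P_n$.*

(ii) *If $\gamma+2\tau\ge1$ and $x_0\in(0,1)$, no estimator $\check m$ satisfies $\check m-\tilde m_1(x_0)=o_p(n^{-2/5})$ uniformly over $\mathcal P_n$.*

The tuning in (i) does not use $s$. For $\nu=0$ the condition reads $s>(1+\gamma)/(2-2\gamma)$. Even at $k=1$ the threshold is $1/2$, above the value $2/5$ in Wahl's result for independent data. At the smoothness $s=2$ assumed by Ma and Yang, the admissible lags are exactly those with $\gamma<3/5$.

The next theorem gives the rate on both sides of the threshold.

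**Theorem 3.** *Let $x_0\in(0,1)$, suppose that $\gamma<3(1-\tau)/4$, and put*

$$\lambda=\min\Big\{\frac25,\ \frac{4-4\tau-2\gamma}5,\ \frac{2s(1-\gamma)}{2+s}\Big\}.$$

*With tuning that depends on $(s,\gamma,\nu)$, the local linear balanced SBK estimator satisfies $\hat m_1(x_0)-m_1(x_0)=O_p(n^{-\lambda}\log^4n)$ uniformly over $\mathcal P_n$. Conversely, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P_n}P\{|\check m-m_1(x_0)|\ge cn^{-\lambda}\}\ge1/4 .$$

For $k=1$ this rate is $n^{-2/5}+n^{-2s/(2+s)}+(d_1/n)^{4/5}$. The rate for $\gamma\ge3(1-\tau)/4$ is not determined here. The least favorable models have heteroscedastic errors and nuisance predictors that are functions of the past. No lower bound is claimed for subclasses that exclude them.

## 4. Examples

Suppose a dose $X_{i1}$ is drawn, after $\mathbf Z_i$ and all earlier responses have been seen, from an unrecorded density between $c_f$ and $C_f$. Then (2) holds with $k=1$, however $\mathbf Z_i$ was generated. Assumption (B3) allows $\mathbf T_i$ to contain polynomial trends and integrated series. The nuisance terms need not be separately identifiable.

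For a persistent example, let $X_{i1}$ be a reflected Brownian motion in $[0,1]$ observed at times $i/k$, and let $\mathbf Z_i$ be determined by the information available at step $i-k$. Then (2) holds, since the transition density over unit time is bounded above and below.

Finally, some modification of the SBK estimator is necessary under (2).

**Proposition 1.** *Let $d_1=0$, $d_2=2$, $m\equiv0$ and $n$ be even, with i.i.d. standard normal errors. Let $\hat m_{\rm SBK,1}$ be the estimator of Ma and Yang* (2011), *with a number of knots of order $n^{1/4}\log n$, $h\asymp n^{-1/5}$ and kernel as in* (B5). *There are designs, depending on $n$ and satisfying* (B2), *in which $\mathbf X_i$ given the past has a density between $1/2$ and $3/2$, yet*

$$n^{2/5}\sup_x|\hat m_{\rm SBK,1}(x)-\tilde m_1(x)|\to\infty\quad\text{in probability},$$

*where $\tilde m_1$ is the Nadaraya–Watson oracle.*

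## Appendix A

Positive constants $c,C$ depend only on the constants in the assumptions, and $n$ is large. The class $\mathcal H(s,L)$ consists of the functions $g$ on $[0,1]$ with $|g|\le L$ such that $|g(x)-g(y)|\le L|x-y|^s$ if $s\le1$, or $|g'(x)-g'(y)|\le L|x-y|^{s-1}$ if $1<s\le2$.

**(B1)** $d_2$ is fixed, $m_1\in\mathcal H(2,L)$, $\int m_1=0$, $m_\alpha\in\mathcal H(s,L)$ for $\alpha\ge2$, and $|c_{0l}|\le L$ for $0\le l\le d_1$.

**(B2)** For a filtration $\mathcal F_i\supset\mathcal G_i$, the error $e_i$ is $\mathcal F_{i+1}$-measurable, $E(e_i|\mathcal F_i)=0$ and $E(e_i^2|\mathcal F_i)\le L$.

**(B3)** $E\log(1+\sum_{i\le n}T_{il}^2)\le L\log n$ for every $l$.

**(B4)** One of the following holds.

(i) Condition (2).

(ii) $d_1$ is fixed and $k=\lceil\log^2n\rceil$. The predictors are strictly stationary and geometrically $\alpha$-mixing, and the density of $\mathbf X_i$ lies between $c_f$ and $C_f$. With $\tilde{\mathbf T}=(1,\mathbf T^T)^T$, we have $E(\tilde{\mathbf T}\tilde{\mathbf T}^T|\mathbf X)\ge c\mathbf I$ and $E(\|\mathbf T\|^{2+\delta_0}|\mathbf X)\le C$ for some $\delta_0>0$.

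**(B5)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. Moreover $cn^{-1/5}\le h\le1/\log n$, $kh^3\le1$, $M\ge1/h$ and $kMq\log n=o(n)$.

Let $\mathcal K$ contain the constant 1 and the entries of $K_h(\cdot-x)\mathbf u(\cdot)$ at the grid points $x$. It has at most $n^3$ members. Each satisfies $|\kappa|\le C/h$ and $\int|\kappa|\le C$, and has Lipschitz constant at most $Ch^{-2}$. A linear spline $g$ with knots $j/M$ satisfies $\sup g^2\le4M\int g^2$, so $\|\boldsymbol\phi\|^2\le4M$.

Write $E_r$ for expectation under a regular conditional law given $\mathcal G_{(r-2)k}$. For a sequence $\xi=(\xi_i)$ put $\langle\xi\rangle=\sum_r\sum_{i\in I_r}E_r\xi_i$. Finally let $\ell_i^*=\ell_i\wedge k^{-1}$ and $\Gamma=\langle\ell^*\rangle$.

Lemmas A.1–A.6 assume (B1)–(B5).

**Lemma A.1.** (i) *If $\xi_i\in[0,1]$ is $\mathcal G_i$-measurable, then*

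$$E\exp\frac{\sum_i\xi_i-2\langle\xi\rangle}{2k}\le1,\qquad E\exp\frac{\langle\xi\rangle/2-\sum_i\xi_i}{2k}\le1 .$$

*Hence any $G$ such sequences satisfy, simultaneously with probability at least $1-2/n$,*

$$\langle\xi\rangle/2-2k\log(nG)\le\sum_i\xi_i\le2\langle\xi\rangle+2k\log(nG).$$

(ii) *If $\mathbf w_i$ are bounded $\mathcal F_i$-measurable vectors of dimension at most $n^3$, then $E\|\sum_i\mathbf w_ie_i\|_\infty^2\le C\log n\sum_iE\|\mathbf w_i\|_\infty^2$.*

**Proof.** (i) Let $y_r=k^{-1}\sum_{i\in I_r}\xi_i\in[0,1]$. Then $E_re^{y_r}\le\exp(2E_ry_r)$ and $E_re^{-y_r}\le\exp(-E_ry_r/2)$. Iterate along odd and even $r$ separately, and combine by the Cauchy–Schwarz inequality. The second statement follows from Markov's inequality.

(ii) For $t\ge2$ the function $\Phi=\|\cdot\|_{\ell^t}^2$ satisfies $\Phi(\mathbf x+\mathbf y)\le\Phi(\mathbf x)+\nabla\Phi(\mathbf x)^T\mathbf y+(t-1)\Phi(\mathbf y)$; see Dümbgen et al. (2010). Apply this to successive partial sums and take expectations. For $t=3\log n$ we have $\|\cdot\|_\infty\le\|\cdot\|_{\ell^t}\le e\|\cdot\|_\infty$. □

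The next lemma is the only place where (B4) is used.

**Lemma A.2.** *On an event $\Omega_n$ with $P(\Omega_n)\to1$, the following hold for all $r$, $i\in I_r$ and $\kappa\in\mathcal K$.*

(a) *$E_r(\omega_i|\kappa_i\mathbf g^T\bar{\mathbf b}_i|)\le CE_r(\omega_i|\mathbf g^T\mathbf b_i|)+n^{-2}$ whenever $\|\mathbf g\|_{\mathbf A_{r-2}^{-1}}\le1$.*

(b) *$E_r(|\kappa_i|\ell_i^*)\le CE_r\ell_i^*+n^{-2}$.*

(c) *$c\int F-n^{-2}\le E_rF(X_{i1})\le C\int F+n^{-2}$ whenever $F\ge0$ has supremum and Lipschitz constant at most $n^2$.*

(d) *$E_r[1\wedge\{g(X_{i1})+\boldsymbol\beta^T\mathbf B_i\}^2]\ge c\int g^2-n^{-2}$ whenever $g$ is in the span of $\boldsymbol\phi$, $|g|\le1$ and $\|\boldsymbol\beta\|\le n^2$.*

**Proof.** Under (B4)(i), condition first on $\mathbf Z_i$ and $\mathcal G_{(r-2)k}$. This fixes $\omega_i$, $\ell_i^*$ and $\bar{\mathbf b}_i$, and leaves $X_{i1}$ with a density between $c_f$ and $C_f$. Parts (b) and (c) follow. So does (a), because $|\mathbf g^T\bar{\mathbf b}_i|$ is at most the integral of $|\mathbf g^T\mathbf b_i|$ over $x_1$. Part (d) follows from

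$$\int_0^1 1\wedge(g+y)^2\ge\frac19\int_0^1g^2,\qquad y\in\mathbb R. \tag{A.1}$$

Indeed, the integrand equals 1 if $|y|\ge2$. Otherwise it is at least $(g+y)^2/9$, and $\int g=0$.

Under (B4)(ii), consider first the stationary law. By the moment conditions there is a constant $C_0$ such that $E\{(\mathbf w^T\tilde{\mathbf T})^21(\|\mathbf T\|\le C_0)|\mathbf X\}\ge c\|\mathbf w\|^2$. The integrand is at most $C\|\mathbf w\|^2$, so

$$P(|\mathbf w^T\tilde{\mathbf T}|\ge c\|\mathbf w\|,\ \|\mathbf T\|\le C_0\mid\mathbf X)\ge c. \tag{A.2}$$

Together with (A.1) and the lower density bound, this gives (d) for the stationary law. Part (c) is immediate.

Let $\chi=1\wedge(C_0+1-\|\mathbf T\|)_+$, and write $\mathbf g^T\mathbf b=y(\mathbf X)+\mathbf w^T\mathbf T$. For $j=1,2$, Jensen's inequality and (A.2) give

$$E(|\mathbf g^T\bar{\mathbf b}|^j\mid X_1)\le C\Big(\int|y|^j+\|\mathbf w\|^j\Big)\le CE(\chi|\mathbf g^T\mathbf b|^j).$$

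For a fixed matrix $\mathbf U\ge\mathbf I$, the function $\ell=\mathbf B^T\mathbf U^{-1}\mathbf B$ is a sum of squares of linear forms in $\mathbf B$. Hence

$$E\{|\kappa|(1\wedge|\mathbf g^T\bar{\mathbf b}|)\}\le CE(\chi|\mathbf g^T\mathbf b|),\qquad E\{|\kappa|(\ell\wedge k^{-1})\}\le CE(\chi\ell). \tag{A.3}$$

We now pass to the conditional laws. Put $n_*=\exp(\log^{3/2}n)$. Partition $[0,1]^{d_2}\times[-n_*,n_*]^{d_1}$ into at most $n_*^C$ cells of diameter at most $1/n_*$, and add the complement as one more cell. The complement has probability at most $C/n_*$. For each cell, the conditional and stationary probabilities differ in $L^1$ by at most $2\alpha(k)\le C\exp(-c\log^2n)$. So, with probability tending to one, these differences sum to at most $1/n_*$ for every $i\le n$.

On this event, conditional and stationary expectations differ by at most $n^{-3}$ for all functions with supremum norm and Lipschitz constant at most $n^{10}$. This covers the integrands in (c) and (d), and those in (A.3) when $\|\mathbf g\|\le1$.

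Where $\chi>0$, we have $\ell_i\le\|\mathbf B_i\|^2\le C\log^{-3}n\le1/k$. Thus $\chi\le\omega_i$ and $\chi\ell_i\le\ell_i^*$. The vectors in (a) satisfy $\|\mathbf g\|\le1$ and $\omega_i|\mathbf g^T\bar{\mathbf b}_i|\le1\wedge|\mathbf g^T\bar{\mathbf b}_i|$. So (A.3) yields (a) and (b). □

**Lemma A.3.** *The expectations of $\log\det\mathbf V_n$, $\log\det\mathbf U_{\bar r}$ and $\Gamma$ are at most $Cq\log n$. There is a nonrandom $\boldsymbol\theta$ such that*

$$\Delta_i=m(\mathbf X_i,\mathbf T_i)-\boldsymbol\theta^T\mathbf b_i,\qquad\bar\Delta_i=m(\mathbf X_i,\mathbf T_i)-m_1(X_{i1})-\boldsymbol\theta^T\bar{\mathbf b}_i$$

*are bounded in absolute value by $C(M^{-2}+N^{-s})$, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf V_n}^2=O_p(q\log^5n)$.*

**Proof.** By Hadamard's inequality, each log-determinant is at most the sum of the logarithms of the diagonal entries. By (B3), the entries other than the hats with $2^j\ge p$ contribute at most $C(d_1+M+p)\log n$ in expectation. The remaining hats contribute at most $Cp\log n$, because $\log(1+y)\le y$ and $\sum_l\Lambda_{jl}^2\le1$. Next,

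$$\sum_{i\in I_r}\ell_i^*\le1\wedge\sum_{i\in I_r}\ell_i\le2\log\Big(1+\sum_{i\in I_r}\ell_i\Big)\le2\log\frac{\det\mathbf U_r}{\det\mathbf U_{r-2}} .$$

Summation gives $E\Gamma=E\sum_i\ell_i^*\le4E\log\det\mathbf U_{\bar r}$.

Let $\boldsymbol\theta$ represent the linear part of $m$, the centered linear interpolant of $m_1$ at the points $j/M$, and the linear interpolants of the other $m_\alpha$ at the points $j/N$. This gives the bounds on $\Delta_i$ and $\bar\Delta_i$. The coefficient of $\Lambda_{jl}$ is the value of $m_\alpha$ at the midpoint of its support minus the mean of the endpoint values. It is therefore at most $L2^{-js}$ in absolute value. Thus

$$\|\boldsymbol\theta\|^2\le C\log^4n\Big\{d_1+p+\frac np\sum_{p\le2^j<N}2^{j(1-2s)}\Big\}\le Cq\log^5n .$$

Let $\mathbf S_i=\sum_{j\le i}\mathbf b_je_j$. Both $\mathbf V_i$ and $\mathbf S_{i-1}$ are $\mathcal F_i$-measurable, and $\mathbf V_i\ge\mathbf V_{i-1}$. Therefore

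$$E\|\mathbf S_i\|^2_{\mathbf V_i^{-1}}\le E\|\mathbf S_{i-1}\|^2_{\mathbf V_{i-1}^{-1}}+L\,E(\mathbf b_i^T\mathbf V_i^{-1}\mathbf b_i).$$

Since $\mathbf b_i^T\mathbf V_i^{-1}\mathbf b_i\le\log(\det\mathbf V_i/\det\mathbf V_{i-1})$, we obtain $E\|\mathbf S_n\|^2_{\mathbf V_n^{-1}}\le Cq\log n$. Finally $\mathbf V_n(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf S_n+\sum_i\mathbf b_i\Delta_i-\boldsymbol\theta$, so

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf V_n}\le\|\mathbf S_n\|_{\mathbf V_n^{-1}}+\Big(\sum_i\Delta_i^2\Big)^{1/2}+\|\boldsymbol\theta\| .$$

Here $\sum_i\Delta_i^2\le Cn(M^{-4}+N^{-2s})\le Cq$, as $p\le N$. □

**Lemma A.4.** *With probability tending to one, $\mathbf A_{\bar r}^{-1}\le C\mathbf V_n$.*

**Proof.** For a function $g$ define

$$Q(g)=\min_{\boldsymbol\beta}\Big[\sum_i\{g(X_{i1})+\boldsymbol\beta^T\mathbf B_i\}^2+\|\boldsymbol\beta\|^2\Big].$$

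Take an $n^{-1}$-net of the unit sphere of $\mathbb R^M$ with at most $(3n)^M$ points. For $\mathbf w$ in the net let $g=\mathbf w^T\boldsymbol\phi/(2\sqrt M)$, so that $|g|\le1$ and $\int g^2=1/(4M)$. By Lemmas A.1(i) and A.2(d), for $\|\boldsymbol\beta\|\le n^2$,

$$E\Big(1_{\Omega_n}\exp\Big[-\frac1{2k}\sum_i\{g(X_{i1})+\boldsymbol\beta^T\mathbf B_i\}^2\Big]\Big)\le\exp\Big(-\frac{cn}{kM}\Big).$$

The integral of the exponential on the left against $\boldsymbol\beta\sim\mathrm N(\mathbf 0,k\mathbf I)$ equals $(\det\mathbf U_{\bar r})^{-1/2}\exp\{-Q(g)/(2k)\}$. After normalization, the integrand is the $\mathrm N(\boldsymbol\beta^*,k\mathbf U_{\bar r}^{-1})$ density, where $\|\boldsymbol\beta^*\|^2\le Q(g)\le n$. Its second moment is at most $Cn^2$, so the ball $\|\boldsymbol\beta\|\le n^2$ carries at least half of the integral.

Fubini's theorem, Markov's inequality and a union bound now show that, with probability tending to one,

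$$\frac{Q(g)}{2k}\ge\frac{cn}{kM}-\frac12\log\det\mathbf U_{\bar r}-CM\log n$$

throughout the net. By Lemma A.3 and (B5), the first term dominates. Lemmas A.1(i) and A.2(c) also give $\sum_ig^2(X_{i1})\le Cn/M+CkM\log n\le Cn/M$. Hence, on the net,

$$cn\le Q(\mathbf w^T\boldsymbol\phi)\le\sum_i\{\mathbf w^T\boldsymbol\phi(X_{i1})\}^2\le Cn .$$

The square roots of the two middle terms are seminorms bounded by $2(nM)^{1/2}\|\mathbf w\|$. The inequalities therefore extend to the whole sphere.

For any $\mathbf v=(\mathbf w^T,\boldsymbol\beta^T)^T$ it follows that $n\|\mathbf w\|^2\le C\|\mathbf v\|_{\mathbf V_n}^2$ and $\|\boldsymbol\beta\|^2_{\mathbf U_{\bar r}}\le2\|\mathbf v\|^2_{\mathbf V_n}+Cn\|\mathbf w\|^2$. □

**Lemma A.5.** $\max_{\kappa\in\mathcal K}\|\mathbf D_{\bar r-1}+\mathbf D_{\bar r}\|_{\mathbf A_{\bar r}}=O_p\{(kq/h)^{1/2}\log n\}$.

**Proof.** In a Hilbert space, the second derivative of $t\mapsto\cosh\|\mathbf x+t\mathbf v\|$ is at most $\|\mathbf v\|^2\cosh\|\mathbf x+t\mathbf v\|$. For $\|\mathbf v\|\le1$, Taylor's formula and $\int_0^1(1-t)e^tdt\le1$ then give

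$$\cosh\|\mathbf x+\mathbf v\|\le\cosh\|\mathbf x\|\,\Big\{1+\tanh\|\mathbf x\|\,\frac{\mathbf x\cdot\mathbf v}{\|\mathbf x\|}+\|\mathbf v\|^2\Big\}, \tag{A.4}$$

where $0/0=0$.

Let $\mathbf v_r=\mathbf D_r-\mathbf D_{r-2}$. For $i\in I_r$ we have $\|\bar{\mathbf b}_i\|^2_{\mathbf A_{r-2}}=\ell_i$ and $\|\mathbf b_i\|^2_{\mathbf A_{r-2}}\le\ell_i+4M/n$. Since $4M/n\le1/k$ and $\log n\le1/h\le q$,

$$\|\mathbf v_r\|_{\mathbf A_{r-2}}\le Ck^{1/2}/h\le L_n:=C_1(kq/h)^{1/2}$$

for a suitable constant $C_1$. Put $\sigma_r^2=E_r\|\mathbf v_r\|^2_{\mathbf A_{r-2}}$. By the Cauchy–Schwarz inequality and Lemma A.2(b), on $\Omega_n$,

$$\sum_r\sigma_r^2\le2k\sum_r\sum_{i\in I_r}E_r\{\kappa_i^2\ell_i^*+(\ell_i^*+4M/n)\log n\}\le Ckh^{-1}(\Gamma+M).$$

Let $\mathbf g_r=\mathbf A_{r-2}\mathbf D_{r-2}/\|\mathbf D_{r-2}\|_{\mathbf A_{r-2}}$. By (3),

$$\mathbf g_r^T\mathbf v_r=\sum_{i\in I_r}\omega_i\big(\kappa_i\mathbf g_r^T\bar{\mathbf b}_i-\sqrt{\log n}\,|\mathbf g_r^T\mathbf b_i|\big).$$

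Lemma A.2(a) shows that $\pi_r:=(E_r\mathbf g_r^T\mathbf v_r)_+\le kn^{-2}$ on $\Omega_n$.

Now set $F_r=\cosh(\|\mathbf D_r\|_{\mathbf A_r}/L_n)$. As $\mathbf A_r\le\mathbf A_{r-2}$, (A.4) gives

$$E_rF_r\le F_{r-2}\exp(\pi_r/L_n+\sigma_r^2/L_n^2).$$

Along each parity, $F_r$ divided by the product of these exponentials is a supermartingale starting at 1. Apply Markov's inequality at level $n^4$ and take a union bound over $\mathcal K$. With probability tending to one, for $r=\bar r-1,\bar r$ and all $\kappa$,

$$\|\mathbf D_r\|_{\mathbf A_{\bar r}}\le L_n\log(2n^4)+1+Ck(\Gamma+M)/(hL_n).$$

Since $\Gamma=O_p(q\log n)$, the lemma follows. □

**Lemma A.6.** *Uniformly in $\kappa\in\mathcal K$, we have $\sum_i|\kappa_i|=O_p(n)$ and*

$$\hat S(\kappa)-\sum_i\omega_i\kappa_iY_{i1}=O_p(nR_n), \tag{A.5}$$

$$\sum_i(1-\omega_i)|\kappa_i|=O_p(kq\log n),\qquad\sum_i(1-\omega_i)\kappa_ie_i=O_p\{h^{-1}(kq)^{1/2}\log n\}. \tag{A.6}$$

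**Proof.** Lemmas A.1(i) and A.2(c), with $\xi_i=ch|\kappa_i|$, give $\sum_i|\kappa_i|=O_p(n+kh^{-1}\log n)=O_p(n)$.

The left side of (A.5) equals

$$\sum_i\omega_i\delta_ie_i+\sum_i\omega_i(\kappa_i\bar\Delta_i+\delta_i\Delta_i)+(\boldsymbol\theta-\hat{\boldsymbol\theta})^T(\mathbf D_{\bar r-1}+\mathbf D_{\bar r}).$$

The first term is $O_p(n^{1/2}\log n)$ by Lemma A.1(ii). The second is $O_p\{n(M^{-2}+N^{-s})\log^{1/2}n\}$. The third is $O_p\{q(k/h)^{1/2}\log^{7/2}n\}$ by the Cauchy–Schwarz inequality and Lemmas A.3–A.5.

For (A.6), note that $1-\omega_i\le k\ell_i^*$. By Lemmas A.1(i) and A.2(b), the first sum is $O_p(k\Gamma+kh^{-1}\log n)$. The second bound follows from Lemma A.1(ii) and $E\sum_i(1-\omega_i)\le Ckq\log n$. □

The lower bounds rest on one construction. Fix $x_0\in(0,1)$ and a smooth $\psi$ supported in $[-3,3]$, with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[-1,1]$. Write $\psi_w(x)=\psi\{(x-x_0)/w\}$.

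**Lemma A.7.** *There is $c_0>0$ with the following property. Let $w\to0$, let $J\to\infty$ through integers, and let $0<a,\rho\le c_0$ satisfy*

$$a\rho\le c_0w^2,\qquad na^2+n\rho^2w/k\le c_0J,\qquad\text{and either }J<d_1\text{ or }aJ^s\le c_0 .$$

*Then $\mathcal P_n$ contains a model $P_0$ with $m\equiv0$, and models $P_\zeta$, $\zeta\in\{-1,1\}^J$, with $m_1=a\rho\psi_w$, such that $2^{-J}\sum_\zeta P_\zeta-P_0\to0$ in total variation.*

**Proof.** *The regression functions.* We need points $\mathbf z(j,v)$, for $j\le J$ and $|v|\le1/2$, at which the nuisance part of $m$ equals $a(\zeta_j-v)$.

If $J<d_1$, let $\mathbf t$ have entry 1 in position $j$ and entry $v$ in position $J+1$. Use the coefficients $(a\zeta_1,\dots,a\zeta_J,-a)$.

Otherwise take a smooth $\chi_0$ supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. For $|v|\le1$ set

$$m_2(x_2)=a\chi_0(v)(\zeta_j-v)\quad\text{at}\quad x_2=(j-1/2+v/2)/J .$$

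The derivative of order $l\le2$ is bounded by $CaJ^l$, so $m_2\in\mathcal H(s,L)$.

In both cases all unused predictors and terms are zero. For small $c_0$, (B1) and (B3) hold.

*The design.* The process has a state $(j_i,v_i)$, initially $(1,0)$, and $X_{11}$ is freshly drawn. At time $i$ put

$$\mathbf Z_i=\mathbf z(j_i,v_i),\qquad\mu_i=v_i-\rho\psi_w(X_{i1}),\qquad Y_i=(1-\mu_i^2)\eta_i,\qquad\eta_i\in\{-1,1\}.$$

Let $v'=\mu_i+a\eta_i$ if $k$ divides $i$, and $v'=v_i+a\eta_i$ otherwise. The next state is $(j_i,v')$ if $|v'|\le1/2$, and $(j_i+1,0)$ if not. We draw $X_{i+1,1}$ afresh if $k$ divides $i$ or the index $j$ changes. Otherwise $X_{i+1,1}=X_{i1}$.

Under $P_\zeta$, with $j=j_i$, a fresh draw has conditional density

$$\frac{1+\zeta_j\{v_i-\rho\psi_w(x)\}}{1+\zeta_jv_i},\qquad\text{and}\qquad P_\zeta(\eta_i=\eta\mid\mathcal F_i)=\frac{1+\zeta_j(\mu_i+a\eta)}{2(1+\zeta_j\mu_i)}. \tag{A.7}$$

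Here $\mathcal F_i$ is generated by the past data and the current predictors. The law $P_0$ is obtained by putting $\zeta_j=0$ in (A.7).

If the index reaches $J+1$, we say that the process is exhausted. From then on we use $\mathbf Z_i=\mathbf z(1,0)$, independent uniform $X_{i1}$, and independent symmetric errors $\pm1$.

*Membership of $\mathcal P_n$.* Before exhaustion, $|Y_i|\le1$, $E_0(Y_i|\mathcal F_i)=0$ and

$$E_\zeta(Y_i|\mathcal F_i)=\frac{a\zeta_j(1-\mu_i^2)}{1+\zeta_j\mu_i}=a(\zeta_j-v_i)+a\rho\psi_w(X_{i1}).$$

So (1) and (B2) hold.

Let $i_0\le i$ be the time of the latest fresh draw; then $i_0>i-k$. Condition on $i_0$, the data before $i_0$, and $\eta_{i_0},\dots,\eta_{i-1}$. These determine $\mathbf Z_i$ and $\mathcal G_{i-k}$. Given the earlier data and these signs, the absence of a later draw does not involve $X_{i1}$. The factors in (A.7) telescope, so the conditional density of $X_{i1}$ is

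$$1-\frac{\zeta_j\rho\psi_w(x)}{1+\zeta_jv_i}\in[1-2\rho,1+2\rho].$$

This proves (2), also for $P_0$.

*The mixture.* Define a process $\boldsymbol\mu\in\mathbb R^J$ starting at zero. Its coordinate $j_i$ moves by $-\rho\psi_w(X_{i1})$ at each fresh draw, and by $a\eta_i$ at each response. Just before the response at time $i$, that coordinate equals $\mu_i$. By (A.7), until exhaustion,

$$dP_\zeta/dP_0=\prod_{j=1}^J(1+\zeta_j\mu^{(j)}).$$

The average of this product over $\zeta$ is 1. It remains to show that exhaustion has $P_0$-probability tending to zero.

Under $P_0$, the process $\boldsymbol\mu$ stopped at exhaustion is a martingale with coordinates in $[-1,1]$. There are at most $n/k+1+J$ draws, so its predictable quadratic variation is at most

$$na^2+6\rho^2w(n/k+1+J)\le J/32 .$$

This is also the compensator of $\|\boldsymbol\mu\|^2$. Each increment of $\|\boldsymbol\mu\|^2$ is at most twice that of $\boldsymbol\mu$ in size, so the martingale part of $\|\boldsymbol\mu\|^2$ has variance at most $J/8$. An abandoned coordinate has absolute value at least $1/2-\rho\ge1/4$, so exhaustion implies $\|\boldsymbol\mu\|^2\ge J/16$. By Chebyshev's inequality its probability is at most $128/J$. □

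**Proof of Theorem 1.** Let $\mathbf H$ and $\mathbf H_\omega$ be the two matrices inverted in (5). For unit vectors $\mathbf w$ we have $\int_0^1K_h(v-x)\{\mathbf w^T\mathbf u(v)\}^2dv\ge c$. Apply Lemmas A.1(i) and A.2(c) to $\xi_i=chK_i(\mathbf w^T\mathbf u_i)^2$, with $x$ on the grid and $\mathbf w$ in an $n^{-2}$-net. Since $k\log n=o(nh)$, we get $\mathbf H\ge cn\mathbf I$ at all grid points with probability tending to one. The same holds for $\mathbf H_\omega$, by (A.6) and $kq\log n=o(n)$.

Since $m_1$ is Lipschitz, Lemma A.1(ii) gives

$$\mathbf u_i^T\tilde{\mathbf a}-m_1(X_{i1})=O_p\{h+h^{-1}(\log n/n)^{1/2}\}=O_p(h),$$

uniformly over the grid and over $i$ with $K_i\ne0$. The normal equations for $\tilde{\mathbf a}$ yield

$$\mathbf H_\omega(\hat{\mathbf a}-\tilde{\mathbf a})=\Big[\hat S\{K_h(\cdot-x)\mathbf u(\cdot)\}-\sum_i\omega_iK_i\mathbf u_iY_{i1}\Big]-\sum_i(1-\omega_i)K_i\mathbf u_i(Y_{i1}-\mathbf u_i^T\tilde{\mathbf a}).$$

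The bracket is $O_p(nR_n)$ by (A.5). By (A.6), the last sum is $O_p[\{hkq+h^{-1}(kq)^{1/2}\}\log n]$. This is $O_p(nR_n)$, because $kh^3\le1$ and $q\ge1/h$.

Finally, $K_i\mathbf u_i$ and $K_i\mathbf u_i\mathbf u_i^T$ have Lipschitz constants at most $Ch^{-2}$ in $x$, and $\sum_i|Y_{i1}|=O_p(n)$. So the lower bound on $\mathbf H$ extends to all $x$, and $\tilde m_1$ varies by $O_p(n^{-1})$ between adjacent grid points. All bounds depend only on the constants in the assumptions. □

**Proof of Corollary 1.** The stated conditions imply (B1)–(B5), with $s=2$ and (B4)(ii). Here $q\asymp n^{1/4}$ and $R_n=O(n^{-1/2}\log n)$. Lemma A.6 gives

$$n^{-1}\hat S(1)=n^{-1}\sum_iY_{i1}+O_p(n^{-1/2}\log n).$$

By (B2) and geometric mixing, $n^{-1}\sum_iY_{i1}=Em_1(X_{11})+O_p(n^{-1/2})$. Now apply Theorem 1. □

**Proof of Theorem 2.** (i) We have $1/5\le\tau<(1-\gamma)/2$, so $s>1/2$, $\gamma<3/5$ and $q\asymp p$. Thus (B5) holds, and $R_n=O(n^{-2/5}/\log n)$.

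(ii) For a small constant $c_1$, take

$$J=\lceil n^\tau\rceil-1,\qquad a=c_1(J/n)^{1/2},\qquad\rho=c_1w^2(n/J)^{1/2}, \tag{A.8}$$

with $w=h$. Then $\rho\le Cc_1$ because $\tau\ge1/5$. Also $n\rho^2w/k\le Cc_1^2n/(Jk)\le Cc_1^2J$ because $\gamma+2\tau\ge1$. By the definition of $\tau$, either $J<d_1$ or $aJ^s\le c_1$. So Lemma A.7 applies, with $a\rho=c_1^2h^2$.

At $x=x_0$ let $\hat f=n^{-1}\sum_iK_i$ and $\tilde G=n^{2/5}\hat f\,\tilde m_1(x_0)$. By (2), $E\hat f\ge c_f$ and $E\hat f^2\le C\{1+k/(nh)\}\le C$. Under $P_\zeta$ the function $m_1$ equals $a\rho$ on the kernel window, so

$$\tilde G=n^{-3/5}\sum_iK_ie_i+n^{2/5}a\rho\hat f .$$

Under $P_0$ the last term is absent. Hence $E_0\tilde G=0$, $E_\zeta\tilde G\ge c$, and $E\tilde G^2\le C$ under all these laws.

Let $[y]_t=\max\{-t,\min(y,t)\}$. Since $|E[\tilde G]_t-E\tilde G|\le C/t$, for a large fixed $t$ the means of $[\tilde G]_t$ under the mixture and under $P_0$ differ by at least $c/2$.

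If $\check m$ were oracally efficient uniformly over $\mathcal P_n$, the statistic $G=n^{2/5}\hat f\check m$ would satisfy $E|[G]_t-[\tilde G]_t|\to0$ uniformly. The means of the bounded statistic $[G]_t$ would then stay apart. This contradicts Lemma A.7. □

**Proof of Theorem 3.** *Upper bound.* The condition $\gamma<3(1-\tau)/4$ implies $\gamma<3\lambda/2$, as one checks for each term of the minimum. Take

$$h=n^{-\lambda/2},\qquad M=\lceil1/h\rceil,\qquad p\asymp nh^{5/2}k^{-1/2},\qquad N\asymp\max(p,h^{-2/s}).$$

Then $kh^3\to0$ at a polynomial rate.

The second term in $\lambda$ gives $p\ge cn^\tau$, so $d_1$, $M$ and $np^{-2s}$ are $O(p)$. The third gives $h^{1+2/s}\ge ck/n$, so $(n/p)h^{-2(1-2s)/s}=O(p)$. Also $nM^{-4}\le nh^4=O(p)$. Thus $q\asymp p$ and $kMq\asymp n(kh^3)^{1/2}$. So (B5) holds and $R_n=O(h^2\log^4n)$.

By the bounds $\mathbf H\ge cn\mathbf I$ and $\sum_iK_i=O_p(n)$, the local linear oracle has error $O_p\{h^2+(nh)^{-1/2}\}=O_p(h^2)$ at $x_0$. Theorem 1 completes the upper bound.

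*Lower bound.* If two laws are within total variation $1/2$ and their target values differ by $2\epsilon$, every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of them. The same holds when one law is a mixture with a common target value. We treat the three terms in $\lambda$ in turn.

For the first, use i.i.d. uniform $X_{i1}$, standard normal errors and no nuisance terms. Compare $m_1=0$ with $m_1=c_1w^2\psi_w$, where $w=n^{-1/5}$. The Kullback–Leibler divergence is at most $3c_1^2$.

For the second, use (A.8) with $w=(kJ^2/n^2)^{1/5}$. Then $n\rho^2w/k=c_1^2J$, and $\rho\le c_1$ because $k\le(n/J)^{3/4}$. Lemma A.7 gives the separation $c_1^2w^2\asymp n^{-(4-4\tau-2\gamma)/5}$.

For the third, take

$$w=(k/n)^{s/(2+s)},\qquad J=\lceil nw/k\rceil,\qquad a=c_1w^2,\qquad\rho=c_1 .$$

Then $aJ^s\le Cc_1$ and $n\rho^2w/k\le c_1^2J$. Since $\gamma<3s/(4s+2)$, we have $kw^3\le1$, and so $na^2\le c_1^2J$. Lemma A.7 gives the separation $c_1^2w^2\asymp n^{-2s(1-\gamma)/(2+s)}$. □

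**Proof of Proposition 1.** Let $M\asymp n^{1/4}\log n$ be the number of knot intervals, and put $\epsilon_n=(M/n)^{1/2}$. The vector $\mathbf b=(1,\boldsymbol\phi(x_1)^T,\boldsymbol\phi(x_2)^T)^T$ is an orthonormal basis of the pilot space under the uniform law.

Draw the first $n/2$ predictors independently and uniformly, and define

$$\xi(v)=n^{-1}\sum_{i\le n/2}e_i\boldsymbol\phi(X_{i2})^T\boldsymbol\phi(v),\qquad S=\tfrac12\Big(\operatorname{sign}\xi-\int\operatorname{sign}\xi\Big).$$

Given the first half, draw the others independently from the density $1+\frac12 1\{|x_1-1/4|\le h\}S(x_2)$.

Since $\int S=0$ and $|S|\le1$, this tilt changes the second moment of any additive function of unit norm by $O(h^{1/2})$. The sampling error of the Gram matrix is $O_p(Mn^{-1/2})$ in Frobenius norm. Hence $n^{-1}\sum_i\mathbf b_i\mathbf b_i^T=\mathbf I+o_p(1)$ in operator norm. The least squares coefficients therefore equal $n^{-1}\sum_i\mathbf b_ie_i+o_p(\epsilon_n)$, and have norm $O_p(\epsilon_n)$.

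Let $\hat g$ be the fitted function of $x_2$ with integral zero. The second half of the sample contributes $O_p(n^{-1/2})$ to the leading term of $\int S\hat g$. As $\int\xi=0$,

$$\int S\hat g=\tfrac12\int|\xi|+o_p(\epsilon_n).$$

Because $M/(nh)\to0$, the vector $\sum_iK_i\boldsymbol\phi(X_{i2})/\sum_iK_i$ equals $\frac14\int S\boldsymbol\phi+o_p(1)$ at $x=1/4$, and is $o_p(1)$ at $x=3/4$. Up to a term not depending on $x$, the difference $\tilde m_1-\hat m_{\rm SBK,1}$ is the kernel average of $\hat g(X_{i2})$. Its values at $1/4$ and $3/4$ thus differ by $\frac18\int|\xi|+o_p(\epsilon_n)$.

Given the first $n/2$ predictors, the coefficient vector of $\xi$ is centered Gaussian with covariance $\{\mathbf I+o_p(1)\}/(2n)$. So $\int\xi^2=\{1/2+o_p(1)\}\epsilon_n^2$ and $\int\xi^4=O_p(\epsilon_n^4)$. Hölder's inequality gives $\int|\xi|\ge(\int\xi^2)^{3/2}(\int\xi^4)^{-1/2}$, whence $\epsilon_n/\int|\xi|=O_p(1)$. Since $n^{2/5}\epsilon_n\to\infty$, the proposition follows. □
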